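\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\clip}{\operatorname{Clip}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Finite-Time Convergence for Single-Trajectory
Chi-Square Robust Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
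\maketitle

\begin{abstract}
Mandal, Murthy, and Srikant proved a finite-time error bound for
$\chi^2$-robust Q-learning with linear function approximation and data
from one Markovian trajectory. We give a short, self-contained proof of
their theorem, for the same algorithm and under the same hypotheses. A
one-line energy inequality bounds the unprojected regression iterates on
every sample path. One elementary averaging lemma then handles the
Markovian dependence in both stages of the algorithm. The proof needs no
mixing lag, burn-in period, stochastic-approximation drift theorem, or
strong duality, and it yields a smaller explicit constant.
\end{abstract}

\section{Introduction}

A distributionally robust learner collects data under one transition
kernel and must perform well under every nearby kernel. For $\chi^2$
neighborhoods, Mandal, Murthy, and Srikant \cite{mms} showed that the
optimal robust Q-function can be learned from one trajectory with linear
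features, up to explicit approximation errors, for any discount factor.
Their algorithm runs in blocks with a frozen target. In each block,
Stage~1 fits a variational lower bound on the robust expectation, and
Stage~2 fits the resulting Bellman target by stochastic least squares.

Two difficulties account for most of their proof. The first is that each
iterate is correlated with the sample that updates it. They compare the
iterate with an earlier one, using a fixed lag in Stage~1 and a growing
lag in Stage~2, and treat an initial segment of each stage separately.
The second is that Stage~2 has no projection, so its noise grows with the
iterate. They take a drift inequality from inside the proof of
\cite[Prop.~2]{chen-lyap}, verify its conditions for an augmented chain
after a burn-in, and unroll a recursion with a perturbed contraction
factor.

We remove the second difficulty by a deterministic observation. With the
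targets normalized to $[-1,1]$, the \emph{squared} norm of the Stage~2
iterate never exceeds the sum of the stepsizes. After $K$ steps this sum
is $O(\log K)$, and one logarithm is exactly what the theorem allows in
the mean-square error. Both stages are therefore gradient methods with
bounded gradients. For the first difficulty, we write the quantity being
averaged as a sum of its increments. Each increment is fixed from the
moment it appears, so the total bias it causes afterward is at most a
constant times its size.

\subsection{Contributions}

\textbf{1) An elementary proof at full strength.}
We prove the main theorem of \cite{mms}, their Theorem~5, for all its
admissible stepsizes and all sample sizes. No lemma of \cite{mms} and no
result on stochastic approximation is invoked.
Table~\ref{tab:comparison} lists what is replaced.

\textbf{2) A simpler and smaller constant.}
The Stage~2 constant of \cite{mms} is replaced by the two-term expression
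$C_*$ in \eqref{eq:Cstar}, which is never larger. With a natural tuning,
the Stage~2 error depends on the feature-conditioning parameter $\mu$
through $O(\mu^{-3/2})$, compared with $\widetilde O(\mu^{-3})$ in
\cite{mms}.

\subsection{Related Work}

\textbf{The original analysis:}
The algorithm, the error measures, and the theorem are due to
\cite{mms}. So are the deterministic facts in
Lemmas~\ref{lem:objective} and~\ref{lem:comparator}, which we reprove in
condensed form, and the use of a one-sided bound to turn an objective gap
into a target error. The contraction across blocks is also as in
\cite{mms}, which adapts it from \cite{munos,chen-target}. Our
simplification lies in the probabilistic analysis of the two stages.

\textbf{Markovian noise:}
Comparison with a lagged iterate is a standard device
\cite{duchi,agarwal,srikant}. The usual alternative combines Poisson's
equation with summation by parts \cite{bmp}. Recent examples are
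\cite{biyikoglu} for mirror descent and \cite{lee} for unprojected
temporal-difference (TD) learning. Lemma~\ref{lem:averaging} is the
expectation form of that classical argument, obtained here by exchanging
two finite sums. We claim no novelty for its principle.

\textbf{Bounded iterates and gradient methods:}
Mitra \cite{mitra} simplified the analysis of unprojected TD learning by
first bounding the iterates through an induction, and \cite{lee} bounds
them with high probability. We share that plan, but a frozen target lets
the bound be deterministic. It is a special case of the worst-case
energy inequalities for the least-mean-squares rule
\cite{hassibi,cesa}. We also use the regret calculation of
\cite{zinkevich} and the familiar device of increasing weights that make
a recursion telescope, as in \cite{lacoste}. All three calculations are
written out below.

\begin{table}[t]
\centering
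\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.13\textwidth}p{0.47\textwidth}p{0.33\textwidth}@{}}
\toprule
Step & Mandal, Murthy, and Srikant \cite{mms} & This paper\\
\midrule
Robust target & Scalar dual, square-root identity, and a convexity identity
& The convexity identity alone\\[2pt]
Stage 1 & Regret bound, lagged iterate, separate initial segment
& Regret bound and Lemma~\ref{lem:averaging}\\[2pt]
Stage 2 & Augmented chain, drift inequality from \cite{chen-lyap}, growing
lag, burn-in, perturbed product, power sums
& Energy inequality, Lemma~\ref{lem:averaging}, and telescoping\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Robust Bellman Operator}

Let $\cS$ and $\cA$ be finite sets of states and actions, and write
$i=(s,a)$. Fix a nominal kernel $P_0$, deterministic rewards
$r(i)\in[-1,1]$, a discount factor $\gamma\in(0,1)$, and a radius
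$\delta>0$. Put $c=\sqrt{1+\delta}$, and let $\E_i$ denote expectation
over $S'\sim P_0(\cdot\mid i)$.

The uncertainty set $\mathcal P_i$ consists of the distributions
$q\ll P_0(\cdot\mid i)$ whose likelihood ratio
$L=q(S')/P_0(S'\mid i)$ satisfies $\E_i(L-1)^2\le\delta$, that is,
$\E_iL^2\le c^2$. Define
\[
\sigma_V(i)=\inf_{q\in\mathcal P_i}q^\top V,\qquad
V_Q(s)=\max_aQ(s,a),\qquad
\cT Q=r+\gamma\sigma_{V_Q}.
\]
The maps $Q\mapsto V_Q$ and $V\mapsto\sigma_V$ are nonexpansive in
$\ell_\infty$, so $\cT$ is a $\gamma$-contraction. Its fixed point $Q^*$
is the optimal robust Q-function.

\section{The Variational Objective and Function Approximation}

\subsection{Data and Feature Assumptions}

The learner observes the chain $I_k=(S_k,A_k)$, where
$S_{k+1}\sim P_0(\cdot\mid I_k)$ and $A_{k+1}\sim\pi_b(\cdot\mid S_{k+1})$
for a fixed policy $\pi_b$. Let $P_b$ be its kernel.

\begin{assumption}[Mixing]
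\label{ass:mixing}
The kernel $P_b$ is irreducible and aperiodic. For some
$C_{\rm mix}<\infty$ and $\rho\in(0,1)$, its stationary law $d$ satisfies
$\max_i\norm{P_b^n(i,\cdot)-d}_{\rm TV}\le C_{\rm mix}\rho^n$ for all
$n\ge0$.
\end{assumption}

Write $d(f)=\sum_id_if(i)$, $\norm{f}_D=d(f^2)^{1/2}$,
$D=\operatorname{diag}(d)$, and
\[
\kappa=1+\frac{1+\log(C_{\rm mix}\vee1)}{\log(1/\rho)}.
\]
There are three feature maps $\phi,\psi,\chi$ on $\cS\times\cA$. The
matrix $\Phi$ has rows $\phi(i)^\top$.

\begin{assumption}[Features]
\label{ass:features}
All feature vectors have Euclidean norm at most one, and
$\Phi^\top D\Phi\succeq\mu I$ for some $\mu\in(0,1)$.
\end{assumption}

Let $\Pi=\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top D$ be the $D$-orthogonal
projection onto the range of $\Phi$. Let $\clip$ truncate each coordinate
to $[-B_Q,B_Q]$, where $B_Q=(1-\gamma)^{-1}$, and let $\cQ$ be the set of
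all vectors $\clip(\Phi\theta)$. From now on, $V$ denotes $V_Q$ for some
$Q\in\cQ$, so $\norm{V}_\infty\le B_Q$.

\subsection{The Objective}

Fix a floor $\ell\in(0,1]$ and radii $R_\nu,R_\Theta>0$. The Stage~1
parameter ranges over the compact convex set
\[
\cW=\{w=(\nu,\Theta):\ \norm{\nu}_2\le R_\nu,\ \Theta=\Theta^\top\succeq0,\
\norm{\Theta}_F\le R_\Theta\},
\]
with $\norm{w}^2=\norm{\nu}_2^2+\norm{\Theta}_F^2$. Set
$\eta_\nu(i)=\psi(i)^\top\nu$ and
$u_\Theta(i)=\ell+\chi(i)^\top\Theta\chi(i)$. For a transition $(i,s')$,
abbreviate $\eta=\eta_\nu(i)$, $u=u_\Theta(i)$, and $x=(\eta-V(s'))_+$.
The sample objective and the ascent direction are
\[
\varphi(w;i,s')=\eta-\frac c2\Bigl(\frac{x^2}{u}+u\Bigr),\qquad
g(w;i,s')=\Bigl(\bigl(1-\tfrac{cx}{u}\bigr)\psi(i),\;
\tfrac c2\bigl(\tfrac{x^2}{u^2}-1\bigr)\chi(i)\chi(i)^\top\Bigr).
\]
Let $\bar\varphi_w(i)=\E_i\varphi(w;i,S')$, and put $H=R_\nu+B_Q$ and
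$R=(R_\nu^2+R_\Theta^2)^{1/2}$. Since $|\eta|\le R_\nu$, $0\le x\le H$,
and $\ell\le u\le\ell+R_\Theta$,
\begin{equation}
|\varphi|\le B_\varphi:=R_\nu+\frac c2\Bigl(\frac{H^2}{\ell}+\ell+R_\Theta\Bigr),
\qquad
\norm{g}\le G:=\Bigl[\Bigl(1+\frac{cH}{\ell}\Bigr)^2
+\frac{c^2}{4}\Bigl(1+\frac{H^2}{\ell^2}\Bigr)^2\Bigr]^{1/2}.
\label{eq:bounds}
\end{equation}

\begin{lemma}[A concave lower bound]
\label{lem:objective}
On $\cW$, the function $\varphi(\cdot\,;i,s')$ is concave with
supergradient $g(\cdot\,;i,s')$, and hence is $G$-Lipschitz. Moreover,
$\bar\varphi_w\le\sigma_V$ pointwise for every $w\in\cW$.
\end{lemma}

\begin{proof}
Minimizing a quadratic in $v$ gives
\[
\varphi(w;i,s')=\min_{v\ge0}
\Bigl\{\eta-cv\bigl(\eta-V(s')\bigr)+\frac c2(v^2-1)u\Bigr\},
\]
with minimizer $v=x/u$. For fixed $v$, the expression in braces is affine
in $w$, and at $v=x/u$ its slope is $g$. This proves the first claim.
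For $q\in\mathcal P_i$ with likelihood ratio $L$, take $v=L/c$ instead.
Since $\E_iL=1$ and $\E_iL^2\le c^2$, applying $\E_i$ gives
$\bar\varphi_w(i)\le q^\top V$.
\end{proof}

\subsection{Approximation Errors}

Let $z_{V,\nu}(i)=\bigl(\E_i(\eta_\nu(i)-V(S'))_+^2\bigr)^{1/2}$, and let
$\mathcal N_V$ be the set of minimizers of
$d(\sigma_V-\eta_\nu+cz_{V,\nu})$ over $\norm{\nu}_2\le R_\nu$. With
$V=V_Q$, the three approximation errors of \cite{mms} are
\begin{align*}
\cE_Q&=\sup_{Q\in\cQ}\norm{\clip(\Pi\cT Q)-\cT Q}_\infty,\\
\cE_\eta&=\sup_{Q\in\cQ}\ \min_{\norm{\nu}_2\le R_\nu}
d(\sigma_V-\eta_\nu+cz_{V,\nu}),\\
\cE_{\rm sc}&=\sup_{Q\in\cQ}\
\min_{(\nu,\Theta)\in\cW,\ \nu\in\mathcal N_V}
\norm{u_\Theta-\ell-z_{V,\nu}}_D.
\end{align*}
Each minimum is that of a continuous function on a nonempty compact set.
The last two errors and the floor enter the theorem through
\[
\cE_{\rm aux}=\cE_\eta
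+\frac c2\Bigl(\cE_{\rm sc}+\frac{\cE_{\rm sc}^2}{\ell}\Bigr)
+\frac{c\ell}{2}.
\]

\begin{lemma}[A comparator]
\label{lem:comparator}
For each $V$ there is $w^\circ\in\cW$ with
$d(\sigma_V-\bar\varphi_{w^\circ})\le\cE_{\rm aux}$.
\end{lemma}

\begin{proof}
Let $w^\circ=(\nu,\Theta)$ attain the minimum in $\cE_{\rm sc}$. Write
$z=z_{V,\nu}$, $u=u_\Theta$, and $e=u-\ell-z$. Then, pointwise,
\[
\sigma_V-\bar\varphi_{w^\circ}
=(\sigma_V-\eta_\nu+cz)+\frac c2\,\frac{(\ell+e)^2}{u},
\qquad
\frac{(\ell+e)^2}{u}
=\frac{\ell(\ell+e)+\ell e+e^2}{u}
\le\ell+|e|+\frac{e^2}{\ell},
\]
because $u\ge\ell+e$ and $u\ge\ell$. Average under $d$ and use
$d(|e|)\le\norm{e}_D\le\cE_{\rm sc}$.
\end{proof}

\section{The Two-Stage Algorithm}
\label{sec:algorithm}

We restate Algorithm~1 of \cite{mms}. It starts from a deterministic
$\widehat Q_0\in\cQ$. Block $t=0,\dots,T-1$ freezes $V=V_{\widehat Q_t}$
and runs two stages on consecutive pieces of the trajectory. Within each
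stage we count time from zero.

\emph{Stage 1.} Starting from $w_0=0$, compute
\[
w_{k+1}=\Proj_{\cW}\bigl(w_k+\alpha\,g(w_k;I_k,S_{k+1})\bigr),
\qquad 0\le k<N,
\]
and set $\bar w=N^{-1}\sum_{k<N}w_k$.

\emph{Stage 2.} Starting from $\theta_0=0$, compute
\[
\theta_{m+1}=\theta_m+\beta_m\bigl(Y_m-\phi(I_m)^\top\theta_m\bigr)\phi(I_m),
\qquad
Y_m=r(I_m)+\gamma\varphi(\bar w;I_m,S_{m+1}),
\qquad 0\le m<K.
\]
The block returns $\widehat Q_{t+1}=\clip(\Phi\theta_K)$. By
\eqref{eq:bounds}, $|Y_m|\le B_Y:=1+\gamma B_\varphi$.

\section{Main Result}

Put $\Lambda_N=1+\log(N+1)+\log^2(N+1)$. The stepsizes are those of
\cite{mms}:
\begin{equation}
\alpha=\frac{R}{G\sqrt{N\Lambda_N}},\qquad
\beta_m=\frac{\beta_0}{m+h},\qquad
h\ge\max\{1,2\beta_0\},\qquad
p:=2\mu\beta_0>1.
\label{eq:steps}
\end{equation}
As there, the symbol $\beta_0$ on its own denotes the gain, and the first
stepsize is $\beta_0/h$. Since $\mu<1$, these conditions imply
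\begin{equation}
1<p<2\beta_0\le h,\qquad 1<1/\mu<2\beta_0,\qquad \beta_m\le1/2.
\label{eq:order}
\end{equation}
With $\Lambda^Q=1+\log(K+h)$, define
\begin{align}
\varepsilon_{\rm var}
&=(1+2\kappa)RG\sqrt{\frac{\Lambda_N}{N}}
+4(1+\kappa)B_\varphi\frac{\Lambda_N}{N},\nonumber\\
\varepsilon_Q&=B_Y\sqrt{\frac{C_*\Lambda^Q}{K+h}},\qquad
C_*=\frac{2h}{\mu}+\frac{204\,\kappa\beta_0^3}{p-1}.
\label{eq:Cstar}
\end{align}

\begin{theorem}[Finite-time error bound]
\label{thm:main}
Under Assumptions~\ref{ass:mixing} and~\ref{ass:features} and the
stepsizes \eqref{eq:steps}, for all integers $N,K\ge1$ and $T\ge0$,
\[
\E\norm{\widehat Q_T-Q^*}_\infty
\le\gamma^T\norm{\widehat Q_0-Q^*}_\infty
+\frac{1-\gamma^T}{1-\gamma}
\Bigl\{\varepsilon_Q
+\frac{\gamma}{\mu}\bigl(\varepsilon_{\rm var}+\cE_{\rm aux}\bigr)
+\cE_Q\Bigr\}.
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~5 of \cite{mms} is this statement with $C_*$ replaced by
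\[
C_Q=C_\Pi\Bigl[U_Qn_Q^p+\frac{p\,2^pc_LD_0}{p-1}\Bigr],
\]
where
\begin{gather*}
\overline C=\max\Bigl\{1,\frac1{\beta_0},\frac{C_{\rm mix}}{\rho\beta_0}\Bigr\},
\qquad c_L=1+\frac{1+\log\overline C}{\log(1/\rho)},\qquad
n_Q=h+\bigl\lceil\max\{h,4(2+8\beta_0)^2c_L^2\}\bigr\rceil,\\
U_Q=\Bigl[\frac1\mu+\beta_0\Bigl(1+\log\frac{n_Q}{h}\Bigr)\Bigr]^2,\qquad
D_0=456\beta_0^2\Bigl(\frac2\mu+1\Bigr)^2,\qquad
C_\Pi=\exp\Bigl\{1824\beta_0^2c_L\frac{3+2\log n_Q}{n_Q}\Bigr\}.
\end{gather*}
These quantities play no part in our proof, and we list them only to
check that $C_*\le C_Q$. First, $C_\Pi\ge1$ and $U_Qn_Q^p\ge2h/\mu$.
Next, $C_{\rm mix}\vee1\le2\beta_0\overline C$ and
$1+\log(2\beta_0)\le2\beta_0$, together with $2\beta_0>1$, give
$\kappa\le2\beta_0c_L$. Hence
\[
204\kappa\beta_0^3\le408c_L\beta_0^4
=102\,p^2c_L\beta_0^2/\mu^2\le p\,2^pc_LD_0.
\]
Thus Theorem~\ref{thm:main} implies the original theorem, explicit
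constants included.
\end{remark}

\begin{remark}[Dependence on the feature conditioning]
The choice $\beta_0=1/\mu$, $h=2/\mu$ gives
$C_*\le208\kappa\mu^{-3}$. The tuning proposed in \cite{mms} gives
$C_Q=\widetilde O(\mu^{-6})$ for fixed mixing parameters.
\end{remark}

\section{Finite-Time Analysis}

We study each stage conditionally on the history up to and including its
first state--action pair. There are finitely many such histories. On each
of them the frozen inputs ($V$, and also $\bar w$ in Stage~2) are
constants, and the rest of the trajectory is the behavior chain started
from a fixed pair. Until the proof of Theorem~\ref{thm:main}, $\E$ refers
to this conditional law. Let $\cF_k=\sigma(I_0,\dots,I_k)$. The $k$th
iterate is $\cF_k$-measurable, and given $\cF_k$ the state $S_{k+1}$ has
law $P_0(\cdot\mid I_k)$.

The following lemma is the only place where mixing is used.

\begin{lemma}[Averaging slowly varying functions]
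\label{lem:averaging}
Let $f_0,\dots,f_{n-1}$ be random functions on $\cS\times\cA$, with $f_k$
measurable with respect to $\cF_k$. Suppose that $\norm{f_k}_\infty\le M$
and $\norm{f_{k+1}-f_k}_\infty\le\omega_k$ for constants
$M,\omega_k\ge0$. Then, for any constants
$0\le\lambda_0\le\dots\le\lambda_{n-1}\le1$,
\[
\E\sum_{k<n}\lambda_k\bigl[d(f_k)-f_k(I_k)\bigr]
\le2\kappa\Bigl(M+\sum_{k<n}\lambda_k\omega_k\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau_j=\max_i\norm{P_b^j(i,\cdot)-d}_{\rm TV}$. Then
\[
\sum_{j\ge0}\tau_j
\le1+\int_0^\infty\min\{1,(C_{\rm mix}\vee1)\rho^t\}\,dt=\kappa.
\]
Write $\lambda_kf_k=\sum_{j\le k}\Delta_j$, where $\Delta_0=\lambda_0f_0$
and $\Delta_j=(\lambda_j-\lambda_{j-1})f_j+\lambda_{j-1}(f_j-f_{j-1})$.
The hypotheses give
$\sum_j\norm{\Delta_j}_\infty\le M+\sum_k\lambda_k\omega_k$. Given
$\cF_j$, the function $\Delta_j$ is fixed and, for $k\ge j$, the pair
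$I_k$ has law $P_b^{k-j}(I_j,\cdot)$. The quantity to be bounded
therefore equals
\[
\sum_{j<n}\ \sum_{j\le k<n}\E\bigl[d(\Delta_j)-\Delta_j(I_k)\bigr]
\le\sum_{j<n}\ \sum_{k\ge j}2\tau_{k-j}\,\E\norm{\Delta_j}_\infty
\le2\kappa\,\E\sum_{j<n}\norm{\Delta_j}_\infty.\qedhere
\]
\end{proof}

\subsection{Stage 1: the robust target}

\begin{proposition}[Stage 1 error]
\label{prop:stage1}
$\E\,d(\sigma_V-\bar\varphi_{\bar w})\le\varepsilon_{\rm var}+\cE_{\rm aux}$.
\end{proposition}

\begin{proof}
Take $w^\circ$ from Lemma~\ref{lem:comparator} and put
$f_k=\bar\varphi_{w^\circ}-\bar\varphi_{w_k}$. By the supergradient
inequality of Lemma~\ref{lem:objective},
$\E\inner{g(w_k;I_k,S_{k+1})}{w^\circ-w_k}\ge\E f_k(I_k)$. Since
projection is nonexpansive,
\[
\E\norm{w_{k+1}-w^\circ}^2
\le\E\norm{w_k-w^\circ}^2-2\alpha\,\E f_k(I_k)+\alpha^2G^2.
\]
Summing and using $\norm{w^\circ}\le R$ gives
$\E\sum_{k<N}f_k(I_k)\le R^2/(2\alpha)+N\alpha G^2/2$.

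Each step moves $w_k$ by at most $\alpha G$, so
Lemma~\ref{lem:averaging} applies with $M=2B_\varphi$,
$\omega_k=\alpha G^2$, and $\lambda_k=1$. Together with concavity, it
yields
\[
\E\,d(\bar\varphi_{w^\circ}-\bar\varphi_{\bar w})
\le\frac1N\,\E\sum_{k<N}d(f_k)
\le\frac{R^2}{2\alpha N}+\Bigl(\frac12+2\kappa\Bigr)\alpha G^2
+\frac{4\kappa B_\varphi}{N}
\le\varepsilon_{\rm var},
\]
where the last step uses \eqref{eq:steps} and $\Lambda_N\ge1$. Add the
bound of Lemma~\ref{lem:comparator}.
\end{proof}

\subsection{Stage 2: the regression}

\begin{proposition}[Stage 2 error]
\label{prop:stage2}
With $\overline Y=r+\gamma\bar\varphi_{\bar w}$, we have
$\E\norm{\Phi\theta_K-\Pi\overline Y}_\infty\le\varepsilon_Q$.
\end{proposition}

\begin{proof}
Dividing $Y_m$, $\overline Y$, and $\theta_m$ by $B_Y$, we may assume
$B_Y=1$. Let $\theta^*=(\Phi^\top D\Phi)^{-1}\Phi^\top D\overline Y$, so
that $\Phi\theta^*=\Pi\overline Y$, and let
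$a_m=\E\norm{\theta_m-\theta^*}_2^2$. By $\norm{\phi(i)}_2\le1$ and
Jensen's inequality, it suffices to prove $a_K\le C_*\Lambda^Q/(K+h)$.

\emph{A pathwise bound.} Write $y_m=\phi(I_m)^\top\theta_m$. Since
$\beta_m\le1$,
\begin{equation}
\norm{\theta_{m+1}}_2^2-\norm{\theta_m}_2^2
\le\beta_m\bigl[2(Y_m-y_m)y_m+(Y_m-y_m)^2\bigr]
=\beta_m(Y_m^2-y_m^2)\le\beta_m.
\label{eq:energy}
\end{equation}
Hence $\norm{\theta_m}_2^2\le\sum_{j<K}\beta_0/(j+h)\le\beta_0\Lambda^Q$
for all $m\le K$. Also
$\mu\norm{\theta^*}_2^2\le\norm{\Pi\overline Y}_D^2\le1$, so by
\eqref{eq:order} both $\norm{\theta^*}_2$ and $1$ are at most
$\sqrt{2\beta_0}$. As $(1+\sqrt2)^2<6$, on every sample path
\begin{equation}
\norm{\theta_m}_2+\max\{1,\norm{\theta^*}_2\}\le b:=\sqrt{6\beta_0\Lambda^Q},
\qquad\text{and so}\qquad
\norm{\theta_{m+1}-\theta_m}_2\le\beta_mb.
\label{eq:radius}
\end{equation}

\emph{One step.} Define
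\[
f_m(i)=\bigl[\phi(i)^\top(\theta_m-\theta^*)\bigr]
\bigl[\phi(i)^\top\theta_m-\overline Y(i)\bigr].
\]
By \eqref{eq:radius}, each factor has absolute value at most $b$ and
changes by at most $\beta_mb$ in one step. Thus
$\norm{f_m}_\infty\le b^2$ and
$\norm{f_{m+1}-f_m}_\infty\le2\beta_mb^2$. The definition of $\theta^*$
gives
$d(f_m)=\norm{\Phi(\theta_m-\theta^*)}_D^2\ge\mu\norm{\theta_m-\theta^*}_2^2$.
Expanding the square gives
$a_{m+1}\le a_m-2\beta_m\E f_m(I_m)+\beta_m^2b^2$. Multiplying by
$n_m:=m+h$, we obtain
\begin{equation}
n_ma_{m+1}\le(n_m-p)a_m
+2\beta_0\,\E\bigl[d(f_m)-f_m(I_m)\bigr]+\beta_0\beta_mb^2.
\label{eq:onestep}
\end{equation}

\emph{Summation.} Choose weights that make \eqref{eq:onestep} telescope:
\[
\lambda_{K-1}=1,\qquad
\lambda_{m-1}n_{m-1}=\lambda_m(n_m-p)\quad(1\le m<K),\qquad
\lambda_{-1}=0.
\]
Since $1<p<h$, we have $\lambda_m>0$ and
$\lambda_m-\lambda_{m-1}\ge(p-1)\lambda_m/n_m$ for $0\le m<K$. The
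weights therefore increase, and
$\sum_{m<K}\lambda_m\beta_m\le\beta_0/(p-1)$. Multiply
\eqref{eq:onestep} by $\lambda_m$, sum over $m<K$, and apply
Lemma~\ref{lem:averaging}:
\[
n_{K-1}a_K
\le ha_0+4\kappa\beta_0b^2\Bigl(1+\frac{2\beta_0}{p-1}\Bigr)
+\frac{\beta_0^2b^2}{p-1}
\le\frac h\mu+\frac{17\kappa\beta_0^2b^2}{p-1}
\le\frac{C_*\Lambda^Q}{2}.
\]
The middle step uses $a_0\le1/\mu$, $1\le2\beta_0/(p-1)$, and
$\kappa\ge1$. Finally, $n_{K-1}\ge(K+h)/2$.
\end{proof}

\begin{remark}[Why the squared norm matters]
During its burn-in, the proof in \cite{mms} bounds $\norm{\theta_m}_2$ by
the sum of the stepsizes, using the triangle inequality. Inserted in the
argument above, that bound would give $a_K=O(\log^2K/K)$, one logarithm
too many. Inequality \eqref{eq:energy} bounds $\norm{\theta_m}_2^2$ by
the same sum, which is why a pathwise estimate can serve for the whole
stage.
\end{remark}

\subsection{Across blocks: proof of Theorem~\ref{thm:main}}

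\begin{proof}
Assumption~\ref{ass:features} gives
$\norm{\Pi f}_\infty\le\mu^{-1}\norm{\Phi^\top Df}_2\le\mu^{-1}d(|f|)$
for every $f$. In block $t$, the function
$\cT\widehat Q_t-\overline Y=\gamma(\sigma_V-\bar\varphi_{\bar w})$ is
nonnegative by Lemma~\ref{lem:objective}. Since clipping is nonexpansive,
\begin{align*}
\norm{\widehat Q_{t+1}-\cT\widehat Q_t}_\infty
&\le\norm{\Phi\theta_K-\Pi\cT\widehat Q_t}_\infty+\cE_Q\\
&\le\norm{\Phi\theta_K-\Pi\overline Y}_\infty
+\frac\gamma\mu\,d(\sigma_V-\bar\varphi_{\bar w})+\cE_Q.
\end{align*}
Propositions~\ref{prop:stage1} and~\ref{prop:stage2} hold for every
history, hence also unconditionally. Combining them with
$\norm{\cT\widehat Q_t-Q^*}_\infty\le\gamma\norm{\widehat Q_t-Q^*}_\infty$
gives
\[
\E\norm{\widehat Q_{t+1}-Q^*}_\infty
\le\gamma\,\E\norm{\widehat Q_t-Q^*}_\infty
+\varepsilon_Q+\frac\gamma\mu(\varepsilon_{\rm var}+\cE_{\rm aux})+\cE_Q.
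\]
Iterate over $t=0,\dots,T-1$.
\end{proof}

\section{Limitations}

The scope is that of the original theorem: a finite model, fixed linear
features, and a bound in expectation. The approximation and floor terms
are unchanged, as is the $\widetilde O(\epsilon^{-6})$ sample complexity
that \cite{mms} deduces when those terms are small enough.
Inequality~\eqref{eq:energy} needs regression targets that are bounded
independently of the current iterate, so it does not apply directly to TD
methods without a frozen or clipped target.

\section{Conclusion}

Once the target is frozen, the regression stage of $\chi^2$-robust
Q-learning keeps its own iterates within a radius of order
$\sqrt{\log K}$, whatever the data. Both stages can then be analyzed by
expanding a square, telescoping, and applying one averaging lemma. This
recovers the finite-time guarantee of \cite{mms} in full, with a smaller
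constant.

\end{document}
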